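\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\def\E{\mathbf{E}}
\def\Pr{\mathbf{P}}
\def\Reals{\mathbb{R}}
\def\Ball{\mathbb{B}}
\def\Wass{\mathcal{W}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\cT{\mathcal{T}}
\def\sZ{\mathsf{Z}}
\def\bz{\mathbf{z}}
\def\bZ{\mathbf{Z}}
\def\dd{\mathrm{d}}
\def\1{\mathbf{1}}
\def\eps{\varepsilon}
\def\ave#1{\langle #1\rangle}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Hel}{Hel}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\title{The Price of Wasserstein Stability in Non-Convex Learning:\\ A Minimax Analysis}
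\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The analysis of Stochastic Gradient Langevin Dynamics (SGLD) by \citet{RRT} uses two properties of the Gibbs algorithm: it nearly minimizes the empirical risk, and its output moves by $O(1/n)$ in $2$-Wasserstein distance when one of the $n$ samples is replaced. The constant in the second property can be exponential in the inverse accuracy.

We determine how stable any accurate algorithm can be. For smooth dissipative losses on $\Reals^d$, the best $2$-Wasserstein stability at empirical error $\eps$ is of order $\min\{1,\sqrt{d/(n\eps)},\,d/(n\eps^{3/2})\}$. We find the order for every $p$-Wasserstein distance, together with its dependence on the amount of non-convexity, with no logarithmic gaps. Accuracy and $2$-Wasserstein stability can therefore certify an excess risk of $(d/n)^{2/5}$ and no better. The Gibbs algorithm stops at $(d/n)^{1/3}$.

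Up to a logarithm, the gap is closed by averaging independent draws with Poisson--Dirichlet weights. We show that this operation is Lipschitz from the Hellinger distance to the $2$-Wasserstein distance. It also makes SGLD $O(1/n)$-stable with polynomial constants.
\end{abstract}

\section{Introduction and informal summary of results}

Let $f(w,z)$ be the loss of a hypothesis $w\in\Reals^d$ on an example $z\in\sZ$. A distribution $P$ on $\sZ$ and a dataset $\bz\in\sZ^n$ define the population and empirical risks
\[
F(w):=\int f(w,z)\,P(\dd z),\qquad F_\bz(w):=\frac1n\sum_{i=1}^n f(w,z_i),
\]
with minima $F^*$ and $F^*_\bz$. An \emph{algorithm} $\cA$ assigns to each dataset the law $\cA_\bz$ of a hypothesis. Write $\bz\sim\bar\bz$ if two datasets differ in one coordinate. This paper is about the relation between
\begin{equation}\label{eq:defs}
\Err(\cA):=\sup_\bz\Big(\int F_\bz\,\dd\cA_\bz-F^*_\bz\Big)
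\qquad\text{and}\qquad
\Delta_p(\cA):=\sup_{\bz\sim\bar\bz}\Wass_p(\cA_\bz,\cA_{\bar\bz}).
\end{equation}
Here $\Wass_p(\mu,\nu)$, for $1\le p\le\infty$, is the least $L^p$ norm of $\|X-X'\|$ over all couplings of $X\sim\mu$ and $X'\sim\nu$. Thus $\Delta_2$ is the root-mean-square change in the trained parameters caused by one example, under the most favorable coupling of the two runs.

\citet{RRT} bound the excess risk of SGLD on smooth dissipative losses by comparing it with the Gibbs algorithm $\pi_\bz(\dd w)\propto e^{-\beta F_\bz(w)}\dd w$. For that algorithm and $\beta\ge d$, their argument has the form
\begin{equation}\label{eq:route}
\text{expected excess risk}\ \lesssim\ \Err(\cA)+\Delta_2(\cA).
\end{equation}
They show that $\Err(\pi)\lesssim (d/\beta)\log(\beta+1)$ and $\Delta_2(\pi)\lesssim\beta^2/(\lambda_*n)$, where $\lambda_*$ is the uniform spectral gap of the Gibbs measures. As $\lambda_*$ can be exponentially small in $\beta$, these estimates give only a logarithmic rate in $n$.

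The exponential constant could come from the proof, from the Gibbs algorithm, or from non-convexity itself. We determine the share of each. Informally, in the worst case over smooth dissipative losses:
\begin{enumerate}
\item The least value of $\Delta_2(\cA)$ among \emph{all} algorithms with $\Err(\cA)\le\eps$ is of order
\begin{equation}\label{eq:informal1}
\min\Big\{1,\ \sqrt{\frac{d}{n\eps}},\ \frac{d}{n\eps^{3/2}}\Big\}.
\end{equation}
For general $p$, losses with curvature at least $-\rho$, $\eps\ll\rho$, and large $n$, the order is $\frac{d}{n\eps}(\rho/\eps)^{1-1/p}$. For convex losses, $\frac1{n\eps}$ is attainable for every $p$.
\item The Gibbs algorithm has stability $\Delta_2(\pi)$ of order
\begin{equation}\label{eq:informal2}
\min\Big\{1,\ \sqrt{\frac\beta n},\ \frac{\beta}{n\sqrt{\lambda_*}}\Big\}\qquad(\lambda_*\le1).
\end{equation}
So the power of $1/\lambda_*$ in the $O(1/n)$ bound can be halved, and no more.
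\item The right-hand side of \eqref{eq:route} can be brought down to $(d/n)^{2/5}$ and no further. For the Gibbs algorithm at its best temperature, the exponent is $1/3$. A randomly weighted average of independent Gibbs draws attains $2/5$.
\end{enumerate}
These lower bounds concern the stability of the parameters. They do not preclude smaller excess risk bounds obtained from weaker notions of stability.

\subsection{Method of analysis: an overview}

Suppose that a change of one example makes an algorithm shift probability $\gamma$ from one well of the loss to another. If the barrier between the wells carries no mass, the shifted mass must jump across it, at a cost of $\sqrt\gamma$ in $\Wass_2$. If the barrier carries mass $\alpha\gg\gamma$, that mass can instead slide a distance $\gamma/\alpha$, at a cost of $\gamma/\sqrt\alpha$. We show that no coupling does better. Accuracy $\eps$ forces $\alpha\lesssim\eps$, and a loss with exponentially many wells forces $\gamma\gtrsim 1\wedge d/(n\eps)$. This gives the lower bound in \eqref{eq:informal1}. The Gibbs measure is suboptimal because it puts too little mass on the barrier: it may have $\alpha\approx\lambda_*$, although its accuracy would allow $\alpha\approx\eps$.

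An optimal algorithm must populate the barriers between exponentially many wells whose locations depend on the data. We achieve this with random convex combinations of near-minimizers. The weights are built from positive stable variables of a small index $\theta$. They reproduce any prescribed selection probabilities in expectation, and the expected sum of their off-diagonal products is at most $\theta$. That sum controls both the loss of accuracy and the speed at which the output moves.

\subsection{Related work}

Stability was tied to generalization by \citet{BE}. Stability of the parameters underlies the work of \citet{HRS}, the argument stability of \citet{LLNT}, and the mean-square model stability of \citet{LY}. Without convexity, the known bounds on the parameters typically grow exponentially with the total step length \citep{HRS}, assume a condition of Polyak--{\L}ojasiewicz type \citep{CP}, or involve mixing constants that can be exponential \citep{RRT,FR,ZGRS}. Bounds in information divergences avoid such constants \citep{XR,MWZZ,Harel}. Converting them to $\Wass_2$ by the weighted transportation inequalities of \citet{BV}, however, loses a square root.

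Trade-offs between stability and accuracy in convex optimization were studied by \citet{CJY} and, for reproducibility, by \citet{Ahn}. \citet{CLB} obtain sharp trade-offs for $\ell_p$ notions of stability in mean estimation, and nearly sharp ones in regression. For bounded means, their threshold has the same order for every $p$. \citet{KY} study $\Wass_1$-Lipschitz algorithms for graph problems. The closest result is that of \citet{EMMZ}: selecting an $\eps$-optimal element among $N$ has optimal Lipschitz constant of order $(\log N)/\eps$ from $\ell_\infty$ to total variation. Our case $p=1$ is a continuous version of their theorem. The new phenomena occur for $p>1$, where the space between the candidates matters. We are not aware of an earlier determination of the trade-off for non-convex losses for any $p>1$.

Several ingredients are borrowed. Convex losses that distinguish exponentially many directions are due to \citet{Feldman}. Our lower bounds use Assouad's method and a differentiation step in the style of fingerprinting arguments \citep{DSSUV}. The stable weights and their moments are classical \citep{Ruelle,PY}, and our use of them resembles the Gumbel-softmax relaxation \citep{JGP,MMT}. Exponential weights on nested covers are a form of chaining \citep{CGGG}.

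\section{The main results}

We use the first three assumptions of \citet{RRT}, and add a parameter that measures non-convexity. For all $z\in\sZ$ and $w\in\Reals^d$:
\begin{enumerate}[label={\bf (A.\arabic*)},leftmargin=4em]
\item $f(w,z)\ge0$, $f(0,z)\le A$, and $\|\nabla f(0,z)\|\le B$.
\item $\nabla f(\cdot,z)$ is $M$-Lipschitz.
\item $\ave{w,\nabla f(w,z)}\ge m\|w\|^2-b$, where $m>0$ and $b\ge0$.
\item[{\bf (W)}] $f(\cdot,z)+\frac\rho2\|\cdot\|^2$ is convex.
\end{enumerate}
Condition {\bf (W)} follows from {\bf (A.2)} when $\rho\ge M$. We call a loss \emph{standard} if $\sZ$ is finite and {\bf (A.1)}--{\bf (A.3)} hold with $(A,B,M,m,b)=(1,0,2,\frac12,3)$. Algorithms may depend on $f$, $n$ and $\eps$, and their running time is unrestricted.

The positive constants $c,C$ may change from line to line. They depend only on $A,B,M,m,b$, and for SGLD on the parameter $\kappa_0$ below. In particular, they are absolute for standard losses. Our bounds are expressed through
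\[
\Phi_p(\gamma,\alpha):=\frac{\gamma}{(\gamma+\alpha)^{1-1/p}},\qquad 1\le p\le\infty .
\]
This function is nondecreasing in $\gamma$ and nonincreasing in $\alpha$. Multiplying its arguments by constants changes it by at most a constant factor, uniformly in $p$. Moreover,
\begin{equation}\label{eq:Phi}
\tfrac12\min\{\gamma^{1/p},\gamma\alpha^{1/p-1}\}\le\Phi_p(\gamma,\alpha)\le\min\{\gamma^{1/p},\gamma\alpha^{1/p-1}\}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $d,n\ge1$ and $\eps>0$, and put $\tau:=1\wedge\frac d{n\eps}$.
\begin{enumerate}[label={\rm(\roman*)}]
\item For each $\rho\in(0,1]$ there is a standard loss satisfying {\bf (W)}, depending only on $d$ and $\rho$, with the following property. If $\eps\le2^{-17}\rho$, every algorithm with $\Err(\cA)\le\eps$ has
\[
\Delta_p(\cA)\ge c\,\Phi_p(\tau,\eps/\rho)\qquad\text{for all }p\in[1,\infty].
\]
\item For every loss satisfying {\bf (A.1)}--{\bf (A.3)} and {\bf (W)}, and every $\eps\le\rho$, there is an algorithm with $\Err(\cA)\le\eps$ and
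\[
\Delta_p(\cA)\le C\,\Phi_p(\tau,\eps/\rho)\qquad\text{for all }p\in[1,\infty].
\]
This bound is achieved by the coupling that uses the same random seed on every dataset.
\end{enumerate}
\end{theorem}

The lower bound persists for i.i.d.\ data and for learners that need not fit the sample. Let $\bZ\sim P^{\otimes n}$, and obtain $\bZ'$ by resampling a uniformly chosen coordinate. Let $\bar\Delta_p(\cA,P)$ be the $L^p$ norm of the random variable $\Wass_p(\cA_\bZ,\cA_{\bZ'})$. For $p=2$, this is at most the on-average model stability of \citet{LY}.

\begin{theorem}\label{thm:average}
Take the loss of Theorem~\ref{thm:main}(i) with $\rho=1$, and let $\eps\le2^{-17}$. Suppose that $\E\int F\,\dd\cA_\bZ-F^*\le\eps$ for every $P$. Then, for some $P$, we have $\bar\Delta_p(\cA,P)\ge c\,\Phi_p(\tau,\eps)$ for all $p\in[1,\infty]$.
\end{theorem}

Next we consider the Gibbs algorithm $\pi$. Its uniform spectral gap $\lambda_*$ is the largest number such that $\lambda_*\mathrm{Var}_{\pi_\bz}(g)\le\int\|\nabla g\|^2\dd\pi_\bz$ for all $\bz\in\sZ^n$ and all $g\in C^1\cap L^2(\pi_\bz)$.

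\begin{theorem}\label{thm:gibbs}
Under {\bf (A.1)}--{\bf (A.3)}, for all $n\ge1$ and $\beta\ge d$,
\[
\Delta_2(\pi)\le C\,\Phi_2\big(1\wedge\tfrac\beta n,\ 1\wedge\lambda_*\big).
\]
In every dimension there is a standard loss for which the reverse inequality holds, with $c$ in place of $C$, for all such $n$ and $\beta$. For this loss, $\lambda_*\le Ce^{-c\beta}$.
\end{theorem}

\begin{corollary}\label{cor:rates}
For $n\ge d$ and $p\in[1,\infty]$, with the supremum taken over standard losses,
\[
c\Big(\frac dn\Big)^{\frac1{3-1/p}}\le\ \sup_f\inf_\cA\big\{\Err(\cA)+\Delta_p(\cA)\big\}\ \le C\Big(\frac dn\Big)^{\frac1{3-1/p}} .
\]
For $n\ge d\ge2$,
\[
c\Big(\frac dn\Big)^{1/3}\le\ \sup_f\inf_{\beta>0}\big\{\Err(\pi)+\Delta_2(\pi)\big\}\ \le C\Big(\frac dn\Big)^{1/3}\log\frac{en}d .
\]
\end{corollary}

Our last result improves the stability of a given algorithm using only independent runs of it. Put $R:=1\vee\sqrt{b/m}$, and let $\Pi$ be the projection onto $\Ball:=\{\|w\|\le R\}$. For $\theta\in(0,1)$, let $(\omega_i)_{i\ge1}$ be Poisson--Dirichlet weights with parameters $(\theta,0)$; see Appendix~\ref{app:background}. For a probability measure $\mu$, define
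\[
\cT_\theta\mu:=\text{the law of }\sum_{i\ge1}\omega_i\,\Pi(X_i),\qquad X_i\ \text{i.i.d.\ from $\mu$ and independent of }(\omega_i).
\]
Section~\ref{sec:discussion} shows that finitely many draws suffice. Write $\Hel^2(\mu,\nu):=\int(\sqrt{\dd\mu}-\sqrt{\dd\nu})^2$. Let $\mu_{\bz,k}$ be the law of the $k$th iterate of SGLD,
\[
W_{j+1}=W_j-\frac\eta\ell\sum_{r=1}^\ell\nabla f(W_j,z_{I_{j,r}})+\sqrt{2\eta/\beta}\,\xi_j .
\]
Here the $I_{j,r}$ are uniform on $\{1,\dots,n\}$, the $\xi_j$ are standard Gaussian, and these variables and $W_0$ are independent. The law of $W_0$ does not depend on $\bz$, and $\log\E e^{\|W_0\|^2}\le\kappa_0$.

\begin{theorem}\label{thm:averaging}
Assume {\bf (A.1)}--{\bf (A.3)} and {\bf (W)}. For all probability measures $\mu,\nu$ on $\Reals^d$ and all $z\in\sZ$,
\begin{equation}\label{eq:averaging}
\int f(\cdot,z)\,\dd\cT_\theta\mu\le\int f(\cdot,z)\,\dd\mu+\frac{\rho R^2\theta}2,
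\qquad
\Wass_2(\cT_\theta\mu,\cT_\theta\nu)\le\frac{6R}{\sqrt\theta}\,\Hel(\mu,\nu).
\end{equation}
Consequently:
\begin{enumerate}[label={\rm(\roman*)}]
\item For $\eps\le1\wedge\rho$, there are $\beta$ and $\theta$ for which the algorithm $\cA_\bz=\cT_\theta\pi_\bz$ has
\[
\Err(\cA)\le\eps,\qquad \Delta_2(\cA)\le C\,\frac{d\log(e/\eps)}{n\eps}\sqrt{\frac\rho\eps}.
\]
\item If $\beta\ge d$ and $\eta\beta\le c$, then for all $k$, all batch sizes $\ell$, and all $\bz\sim\bar\bz$,
\[
\Wass_2(\cT_\theta\mu_{\bz,k},\cT_\theta\mu_{\bar\bz,k})\le\frac Cn\sqrt{\frac{\beta k\eta}\theta}.
\]
\end{enumerate}
\end{theorem}

\section{Proofs of the main results}

\subsection{A high-level overview}

The argument has four steps.
\begin{enumerate}
\item We construct a loss whose wells are indexed by the vertices of a cube of dimension proportional to $d$ (Section~\ref{ssec:loss}).
\item We show that an accurate algorithm must move mass of order $\tau$ between wells when one example changes. Lemma~\ref{lm:barrier} turns this into the lower bounds (Sections~\ref{ssec:uniform} and~\ref{ssec:average}).
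\item We prove the upper bounds with the weights of Lemma~\ref{lm:weights}. Using them at all scales gives the exact order (Section~\ref{ssec:tree}), and using them once gives $\cT_\theta$ (Section~\ref{ssec:averaging}).
\item We treat the Gibbs algorithm (Section~\ref{ssec:gibbs}) and choose the parameters (Section~\ref{ssec:complete}).
\end{enumerate}

\subsection{Technical lemmas}\label{ssec:lemmas}

The lemmas of this section are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}[transport across a barrier]\label{lm:barrier}
Let $Y$ be a random variable in $[0,1]$ with $\E Y\ge\gamma>0$ and $\Pr(0<Y<1)\le\alpha$. Then $\|Y\|_{L^p}\ge\Phi_p(\gamma,\alpha)$ for all $p\in[1,\infty]$.
\end{lemma}

\begin{lemma}[stable weights]\label{lm:weights}
Let $\theta\in(0,1)$, and let $S_1,\dots,S_N$ be independent positive variables with $\E e^{-tS_i}=e^{-t^\theta}$. For a probability vector $q$, put $\omega_i=\omega_i(q):=q_i^{1/\theta}S_i\big/\sum_jq_j^{1/\theta}S_j$. Then
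\begin{equation}\label{eq:moments}
\E\omega_i=q_i,\qquad \E\,\omega_i\omega_j=\theta q_iq_j\quad(i\ne j).
\end{equation}
If $q_i\propto e^{a_i(t)}$ and the $a_i$ are differentiable at $t$, then for any vectors $x_i$,
\begin{equation}\label{eq:derivative}
\sum_i\dot\omega_ix_i=\frac1\theta\sum_{i\ne j}\omega_i\omega_j\,\dot a_i\,(x_i-x_j)=\frac1{2\theta}\sum_{i\ne j}\omega_i\omega_j(\dot a_i-\dot a_j)(x_i-x_j).
\end{equation}
\end{lemma}

\begin{lemma}[projection and convex combinations]\label{lm:ball}
Under {\bf (A.1)}--{\bf (A.3)}, $f(\Pi w,z)\le f(w,z)$, and $f(\cdot,z)$ is $L$-Lipschitz on $\Ball$ with $L:=MR+B$. Under {\bf (W)}, for any finite probability vector $\omega$,
\begin{equation}\label{eq:jensen}
f\Big(\sum_i\omega_ix_i,z\Big)\le\sum_i\omega_if(x_i,z)+\frac\rho4\sum_{i\ne j}\omega_i\omega_j\|x_i-x_j\|^2 .
\end{equation}
\end{lemma}

\begin{lemma}[divergence between neighboring Gibbs measures]\label{lm:chi}
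Assume {\bf (A.1)}--{\bf (A.3)} and $\beta\ge d$. Then $\int e^{m\|w\|^2/4}\dd\pi_\bz\le C$. If $\bz\sim\bar\bz$ and $\beta/n\le c$, then $\chi^2(\pi_{\bar\bz}\|\pi_\bz)\le C\beta^2/n^2$.
\end{lemma}

\begin{lemma}[Hellinger stability of SGLD]\label{lm:sgld}
Assume {\bf (A.1)}--{\bf (A.3)}, $\beta\ge d$ and $\eta\beta\le c$. If $\bz\sim\bar\bz$, then $\Hel(\mu_{\bz,k},\mu_{\bar\bz,k})\le C\sqrt{\beta k\eta}/n$.
\end{lemma}

For Lipschitz losses, a bound of the form given in Lemma~\ref{lm:sgld} is due to \citet{MWZZ}.

\subsection{A loss with exponentially many wells}\label{ssec:loss}

Choose a maximal subset of $\{\pm d^{-1/2}\}^d$ whose pairwise inner products are at most $1/2$. By Hoeffding's inequality, each point excludes at most a fraction $e^{-d/8}$ of the cube. The subset therefore has at least $\max\{2,e^{d/8}\}$ elements. Hence there are an integer $D\ge d/12$ and unit vectors $u_\sigma$, $\sigma\in\{\pm1\}^D$, with $\ave{u_\sigma,u_{\sigma'}}\le1/2$ for $\sigma\ne\sigma'$.

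The \emph{wells} are the balls $U_\sigma:=\{\|w-u_\sigma\|\le1/8\}$. Their mutual distances are at least $3/4$. The \emph{barrier} $\Gamma$ is the complement of their union. Put
\[
\psi(w):=1-\sum_\sigma\big(1-64\|w-u_\sigma\|^2\big)_+^2,\qquad H:=\frac\rho{512}.
\]
Then $0\le\psi\le1$, $\psi(u_\sigma)=0$, and $\psi=1$ on $\Gamma$. Direct differentiation shows that $\|\nabla\psi\|\le32$ and that $\nabla\psi$ is $512$-Lipschitz.

Let $\sZ:=\{0\}\cup(\{1,\dots,D\}\times\{\pm1\})$. Define the convex sets
\[
K_0:=\{\|w\|\le2\},\qquad K_{(j,s)}:=\big\{w\in K_0:\ \ave{u_\sigma,w}\le\tfrac34\text{ whenever }\sigma_j\ne s\big\},
\]
and the loss
\begin{equation}\label{eq:loss}
f(w,z):=\tfrac12\dist(w,K_z)^2+H\psi(w).
\end{equation}
The first term is convex, and its gradient $w-\mathrm{proj}_{K_z}(w)$ is $1$-Lipschitz. The second has a $\rho$-Lipschitz gradient supported in $\{\|w\|\le9/8\}$. Also $f(0,z)=H$, $\nabla f(0,z)=0$, and
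\[
\ave{w,\nabla f(w,z)}\ge\|w\|^2-2\|w\|-1\ge\tfrac12\|w\|^2-3 .
\]
So $f$ is standard and satisfies {\bf (W)}.

We now evaluate $f$ at $w\in U_\sigma$. For $\sigma'\ne\sigma$, we have $\ave{u_{\sigma'},w}\le5/8$. Thus $w\in K_z$ unless $z=(j,-\sigma_j)$ for some $j$. In that case, the projection of $w$ onto the half-space $\{\ave{u_\sigma,\cdot}\le3/4\}$ is $\frac34u_\sigma+v$ with $\|v\|\le1/8$. Its inner product with every other $u_{\sigma'}$ is at most $1/2$, so it belongs to $K_z$. Consequently,
\begin{equation}\label{eq:inwell}
f(w,z)=H\psi(w)+\varphi(w)\,\1\{z=(j,-\sigma_j)\text{ for some }j\},\qquad \varphi(w):=\tfrac12\big(\ave{u_\sigma,w}-\tfrac34\big)^2 .
\end{equation}
Note that $\varphi\ge1/128$ on the wells and $\varphi(u_\sigma)=1/32$.

Finally, define the decoders and their errors by
\[
g_j(w):=1\wedge\tfrac43\dist\Big(w,\bigcup_{\sigma:\,\sigma_j=-1}U_\sigma\Big),\qquad e_j(w,s):=|g_j(w)-\1\{s=1\}| .
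\]
On $U_\sigma$, $g_j=\1\{\sigma_j=1\}$. For random vectors $X,X'$, the variable
\begin{equation}\label{eq:Y}
Y:=\max_j|g_j(X)-g_j(X')|
\end{equation}
satisfies
\begin{equation}\label{eq:Yprops}
Y\le1\wedge\tfrac43\|X-X'\|,\qquad \Pr(0<Y<1)\le\Pr(X\in\Gamma)+\Pr(X'\in\Gamma).
\end{equation}

\subsection{The lower bound for empirical risk minimization}\label{ssec:uniform}

We prove a more precise form of Theorem~\ref{thm:main}(i).

\begin{proposition}\label{prop:lower}
For the loss \eqref{eq:loss}, suppose that $\Err(\cA)\le\eps\le2^{-17}\rho$ and that $\cA_\bz\{F_\bz-F^*_\bz\ge\rho/1024\}\le\alpha$ for all $\bz$. Then $\Delta_p(\cA)\ge c\,\Phi_p(\tau,\alpha)$ for all $p\in[1,\infty]$.
\end{proposition}

\begin{proof}
Put $D':=D\wedge n$ and $r:=\lceil1024\,n\eps/D'\rceil$. Either $r=1$ or $r\le2048\,n\eps/D'$. In both cases, $rD'\le n$ and $1/r\ge c\tau$.

Let $\bz^\sigma$ consist of $r$ copies of $(j,\sigma_j)$ for $j=1,\dots,D'$ in turn, followed by copies of $0$. By \eqref{eq:inwell}, $F_{\bz^\sigma}$ vanishes at $u_\sigma$, so its minimum is zero. On the wells, $F_{\bz^\sigma}(w)\ge\frac r{128n}\sum_{j\le D'}e_j(w,\sigma_j)$. On $\Gamma$, $F_{\bz^\sigma}\ge H\ge8\eps$. Therefore
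\[
\frac1{D'}\sum_{j\le D'}e_j(w,\sigma_j)\le\frac{F_{\bz^\sigma}(w)}{8\eps}\qquad\text{for all }w .
\]
The integral of the right-hand side against $\cA_{\bz^\sigma}$ is at most $1/8$. Averaging over $\sigma$ and $j$, we find $j\le D'$ and a pair $\sigma,\sigma'$ that differ only in coordinate $j$, whose two expected errors in that coordinate sum to at most $1/4$. For this pair,
\[
\Big|\int g_j\,\dd\cA_{\bz^\sigma}-\int g_j\,\dd\cA_{\bz^{\sigma'}}\Big|\ge\frac34 .
\]
Pass from $\bz^\sigma$ to $\bz^{\sigma'}$ by changing $r$ examples, one at a time. At some step $\bz\sim\bar\bz$, the integral of $g_j$ changes by at least $3/(4r)$.

The two endpoints of this path have minimum empirical risk zero. Every other dataset on it has empirical risk at most $(r-1)/(32n)\le32\eps\le H/2$ at $u_\sigma$. Thus, along the whole path, every point of $\Gamma$ is suboptimal by at least $H/2=\rho/1024$, and $\Gamma$ has probability at most $\alpha$.

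For any coupling $(X,X')$ of $\cA_\bz$ and $\cA_{\bar\bz}$, the variable \eqref{eq:Y} has $\E Y\ge3/(4r)$. By \eqref{eq:Yprops} and Lemma~\ref{lm:barrier},
\[
\Wass_p(\cA_\bz,\cA_{\bar\bz})\ge\tfrac34\,\Phi_p\big(\tfrac3{4r},2\alpha\big)\ge c\,\Phi_p(\tau,\alpha).\qedhere
\]
\end{proof}

By Markov's inequality, we may take $\alpha=1024\eps/\rho$. This proves Theorem~\ref{thm:main}(i).

\subsection{The lower bound for learning}\label{ssec:average}

To prove Theorem~\ref{thm:average}, we need one distribution under which many coordinates of $\sigma$ are sensitive at once. Take $\rho=1$ and $\zeta:=2^{15}\eps\le1/4$. For $x\in[-1,1]^D$, define
\[
P_x(0):=\frac{31}{32},\qquad P_x(j,s):=\frac{1+\zeta sx_j}{64D},
\]
and let $F_x$ be the population risk. By \eqref{eq:inwell}, $F_x^*\le2^{-10}=H/2$. Hence $F_x-F^*_x\ge2^{-10}$ on $\Gamma$, and the output of $\cA$ on $\bZ\sim P_x^{\otimes n}$ lies in $\Gamma$ with probability at most $1024\eps$.

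Let $\sigma$ be a sign vector of $x$, and let $w\in U_{\sigma'}$. An orthogonal map taking $u_{\sigma'}$ to $u_\sigma$ takes $w$ to a point of $U_\sigma$ with the same values of $\psi$ and $\varphi$. Comparing the two points by \eqref{eq:inwell} gives
\[
F_x(w)-F^*_x\ge\frac{\zeta\,\varphi(w)}{32D}\sum_{j:\,\sigma'_j\ne\sigma_j}|x_j|\ge\frac{8\eps}D\sum_{j:\,|x_j|=1}e_j(w,x_j).
\]
The inequality between the outer terms also holds on $\Gamma$, because $8\eps\le2^{-10}$. Put $G_j(\bz):=\int g_j\,\dd\cA_\bz$ and $a_j(x):=\E_xG_j(\bZ)$, which is a polynomial in $x$. The accuracy of $\cA$ yields
\begin{equation}\label{eq:decode}
\sum_{j:\,|x_j|=1}\big|a_j(x)-\1\{x_j=1\}\big|\le\frac D8\qquad\text{for all }x .
\end{equation}

Draw the coordinates of $x$ independently from $\frac14\delta_{-1}+\frac14\delta_1+\frac12\mathrm{Unif}[-1,1]$. Averaging \eqref{eq:decode} gives
\[
\sum_j\E\big[a_j(x)|_{x_j=1}-a_j(x)|_{x_j=-1}\big]\ge\frac D2 .
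\]
The law of $x_j$ dominates one quarter of Lebesgue measure on $[-1,1]$. So $\E\sum_j|\partial_ja_j(x)|\ge D/8$, and we may fix $x$ with $\sum_j|\partial_ja_j(x)|\ge D/8$.

Let $\bZ^{i\to z}$ denote $\bZ$ with its $i$th coordinate set to $z$, and put
\[
\delta_{ijs}:=\E_x\big|G_j(\bZ^{i\to(j,s)})-G_j(\bZ^{i\to0})\big| .
\]
Differentiating the product measure, we obtain
\[
|\partial_ja_j(x)|=\frac\zeta{64D}\Big|\sum_{i=1}^n\E_x\big[G_j(\bZ^{i\to(j,1)})-G_j(\bZ^{i\to(j,-1)})\big]\Big|\le\frac\zeta{64D}\sum_{i,s}\delta_{ijs}.
\]
Given $(\bZ,\bZ')$, let $(X,X')$ be an optimal coupling for $\Wass_p(\cA_\bZ,\cA_{\bZ'})$, and define $Y$ by \eqref{eq:Y}. Consider the events that coordinate $i$ is resampled, that its old value is $(j,s)$, and that its new value is $0$. They are disjoint, so
\[
\E Y\ge\frac1n\cdot\frac{31}{32}\cdot\frac{1-\zeta}{64D}\sum_{i,j,s}\delta_{ijs}\ge\frac1{2n\zeta}\sum_j|\partial_ja_j(x)|\ge\frac D{16n\zeta}\ge c\tau .
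\]
Both $\bZ$ and $\bZ'$ have law $P_x^{\otimes n}$, so $\Pr(0<Y<1)\le2048\eps$ by \eqref{eq:Yprops}. Lemma~\ref{lm:barrier} now gives $\bar\Delta_p(\cA,P_x)\ge\frac34\|Y\|_{L^p}\ge c\,\Phi_p(\tau,\eps)$. This proves Theorem~\ref{thm:average}.

\subsection{An optimally stable algorithm}\label{ssec:tree}

We turn to Theorem~\ref{thm:main}(ii). Set
\[
\beta:=\frac{10d}\eps,\qquad\theta:=\frac\eps{4\rho R^2}\le\frac14,\qquad R_j:=2^{-j}R,
\]
and choose $J\ge1$ with $2LR_J\le\eps/3$.

\paragraph{The algorithm.} Build a tree of depth $J$ that does not depend on the data. Each node $v$ of depth $|v|=j$ carries a nonempty compact convex set $\cC_v$ contained in a ball of radius $R_j$. The root carries $\Ball$. To form the children of $v$, cover that ball by at most $5^d$ closed balls of radius $R_{j+1}$, and keep their nonempty intersections with $\cC_v$. Fix a point $X_v\in\cC_v$ at each leaf. The random seed consists of independent variables $S_u$ as in Lemma~\ref{lm:weights}, one for each node other than the root.

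Given the data, put $s_u:=\min_{\cC_u}F_\bz$. On the children $u$ of a node $v$ of depth $j$, define
\[
q_u\propto\exp(-2^j\beta s_u),\qquad\omega_u:=\omega_u(q),\qquad X_v:=\sum_u\omega_uX_u\in\cC_v .
\]
The output is $X:=X_{\rm root}$.

Let $\Lambda_v$ be the product of the weights $\omega$ on the path from the root to $v$. The $\Lambda_v$ sum to one at each depth, and $\Lambda_v$ is independent of the weights of the children of $v$. By \eqref{eq:moments},
\begin{equation}\label{eq:Q}
Q_j:=\sum_{|v|=j}\Lambda_v\sum_{\substack{u\ne u'\\ \text{children of }v}}\omega_u\omega_{u'}
\qquad\text{satisfies}\qquad 0\le Q_j\le1,\quad\E Q_j\le\theta .
\end{equation}

\paragraph{Accuracy.} Applying \eqref{eq:jensen} at every internal node, and the Lipschitz bound at the leaves, gives
\[
F_\bz(X)\le\sum_{|v|=J}\Lambda_vs_v+2LR_J+\rho\sum_{j<J}R_j^2Q_j .
\]
At a node $v$ of depth $j$, we have $s_v=\min_us_u$, and $q$ has entropy at most $d\log5$. Hence
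\[
\E\sum_u\omega_us_u=\sum_uq_us_u\le s_v+\frac{d\log5}{2^j\beta}.
\]
By Lemma~\ref{lm:ball}, $s_{\rm root}=F^*_\bz$. Summing over the depths, we get
\[
\E F_\bz(X)-F^*_\bz\le\frac{2d\log5}\beta+\frac\eps3+\frac43\rho R^2\theta\le\eps .
\]

\paragraph{Stability.} Let $\bz\sim\bar\bz$. Then $F_{\bar\bz}=F_\bz+h/n$, where $h$ is $2L$-Lipschitz on $\Ball$. Run the algorithm with a fixed seed on $F_\bz+th/n$, for $0\le t\le1$. All the quantities above are Lipschitz in $t$.

If $u$ is a child of $v$, the difference quotients of $s_u(t)$ lie between $\min_{\cC_v}h/n$ and $\max_{\cC_v}h/n$. So, for children $u,u'$ of a node of depth $j$ and almost every $t$,
\[
2^j\beta\,|\dot s_u-\dot s_{u'}|\le2^j\beta\,\frac{4LR_j}n=\frac{4\beta LR}n,\qquad\|X_u-X_{u'}\|\le2R_j .
\]
The product rule gives $\dot X=\sum_v\Lambda_v\sum_u\dot\omega_uX_u$, where $v$ runs over the internal nodes and $u$ over the children of $v$. By the second form of \eqref{eq:derivative},
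\[
\|\dot X(t)\|\le\frac{4\beta LR}{\theta n}\sum_{j<J}R_jQ_j(t).
\]
The bounds \eqref{eq:Q} hold at each $t$ and imply $\|Q_j(t)\|_{L^p}\le\theta^{1/p}$. By Minkowski's inequality, $V:=\|X(1)-X(0)\|$ satisfies
\begin{equation}\label{eq:V}
\|V\|_{L^p}\le\frac{8\beta LR^2}n\,\theta^{1/p-1}\le C\,\frac d{n\eps}\Big(\frac\eps\rho\Big)^{1/p-1}.
\end{equation}
Since $V\le2R$, the case $p=1$ gives $\E V\le C\tau$, and therefore $\|V\|_{L^p}\le C\tau^{1/p}$. We use this last bound if $\tau\ge\eps/\rho$. Otherwise $\tau=d/(n\eps)$, and we use \eqref{eq:V}. In view of \eqref{eq:Phi}, Theorem~\ref{thm:main}(ii) follows.

\subsection{From Hellinger distance to Wasserstein distance}\label{ssec:averaging}

We prove \eqref{eq:averaging}. Projection increases neither the loss nor the Hellinger distance, so we may assume that $\mu$ and $\nu$ are supported in $\Ball$. Next, apply a Borel map $\Ball\to\Ball$ with finite range that moves each point by at most $\delta$. This does not increase the Hellinger distance. It moves $\cT_\theta\mu$ and $\cT_\theta\nu$ by at most $\delta$ in $\Wass_\infty$, and changes the expected losses by at most $L\delta$. Letting $\delta\to0$, we see that it suffices to treat finitely supported measures.

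Let $x_1,\dots,x_N\in\Ball$ be the points charged by $\mu+\nu$, with masses $\mu_i$ and $\nu_i$. By fact (F1) of Appendix~\ref{app:background}, $\cT_\theta\mu$ is the law of $\sum_i\omega_i(\mu)x_i$, and likewise for $\nu$. The first inequality in \eqref{eq:averaging} follows from \eqref{eq:jensen} and \eqref{eq:moments}, because $\sum_{i,j}\mu_i\mu_j\|x_i-x_j\|^2\le2R^2$.

For the second inequality, put
\[
y_i(t):=(1-t)\sqrt{\mu_i}+t\sqrt{\nu_i},\qquad q_i(t):=\frac{y_i(t)^2}{\|y(t)\|^2},\qquad X(t):=\sum_i\omega_i(q(t))\,x_i ,
\]
with the same $S_i$ for all $t$. Then $\|y(t)\|^2\ge1/2$ and $\|\dot y\|=\Hel(\mu,\nu)$. The path $X$ is continuous on $[0,1]$ and smooth on $(0,1)$. Apply the first form of \eqref{eq:derivative} with $a_i=2\log y_i$. Since $\sum_{i\ne j}\omega_i\omega_j\le1$, the Cauchy--Schwarz inequality and \eqref{eq:moments} give
\[
\E\|\dot X(t)\|^2\le\frac{4R^2}{\theta^2}\,\E\sum_{i\ne j}\omega_i\omega_j\dot a_i^2\le\frac{4R^2}\theta\sum_iq_i\dot a_i^2=\frac{16R^2}\theta\,\frac{\|\dot y\|^2}{\|y\|^2}\le\frac{32R^2}\theta\Hel^2(\mu,\nu).
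\]
Taking square roots and integrating over $t$ completes the proof of \eqref{eq:averaging}.

\subsection{Stability of the Gibbs algorithm}\label{ssec:gibbs}

We prove Theorem~\ref{thm:gibbs}. If $\beta/n$ exceeds the constant $c$ of Lemma~\ref{lm:chi}, the claimed upper bound is of constant order and follows from the moment bound of that lemma. Otherwise, let $\chi^2:=\chi^2(\pi_{\bar\bz}\|\pi_\bz)\le C\beta^2/n^2$. Fact (F2) and the Cauchy--Schwarz inequality give
\[
\Wass_2^2(\pi_\bz,\pi_{\bar\bz})\le\min\Big\{2\Big(\chi^2\int\|w\|^4\dd\pi_\bz\Big)^{1/2},\ \frac{2\chi^2}{\lambda_*}\Big\}\le C\min\Big\{\frac\beta n,\ \frac{\beta^2}{n^2\lambda_*}\Big\}.
\]
The upper bound follows from \eqref{eq:Phi}.

For the lower bound, take smooth functions $\phi_0,\phi_1:\Reals\to[0,1]$. Let $\phi_0$ be even, supported in $[-1,1]$, and equal to $1$ on $[-\frac12,\frac12]$. Let $\phi_1$ be nonzero and supported in $[1,2]$. Fix an absolute constant $H_0\in(0,1]$ such that $|H_0\phi_i'|\le1/2$ and $|H_0\phi_i''|\le1$. For $z\in\{0,1\}$, put
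\begin{equation}\label{eq:gibbsloss}
f(w,z):=\tfrac12(|w_1|-2)_+^2+H_0\phi_0(w_1)+zH_0\phi_1(w_1)+\tfrac12\sum_{i\ge2}w_i^2 .
\end{equation}
This loss is standard.

Every $\pi_\bz$ is a product measure. Its first factor is obtained from the density proportional to $e^{-\beta(|t|-2)_+^2/2}$ by adding to the potential a function of oscillation at most $\beta H_0$. That density is log-concave, with variance bounded uniformly in $\beta\ge1$. The other factors are Gaussian, with spectral gap $\beta\ge1$. By (F3), $\lambda_*\ge ce^{-\beta H_0}$.

Now take $\bz=(0,\dots,0)$ and $\bar\bz=(1,0,\dots,0)$, and let $g(w):=0\vee((w_1+\frac12)\wedge1)$. For both datasets, the normalizing constant of the first factor lies in $[1,7]$. Thus both Gibbs measures give mass at most $e^{-\beta H_0}$ to $\{0<g<1\}$. Under $\pi_\bz$, the function $g$ has mean $1/2$ by symmetry, and variance at least $1/14$. Using smooth approximations of $g$ as test functions shows that $\lambda_*\le14e^{-\beta H_0}$.

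Put $\delta:=\int(1-e^{-\beta H_0\phi_1(w_1)/n})\,\dd\pi_\bz$. The first factor of $\pi_\bz$ has density at least $1/7$ on $[1,2]$, so $\delta\ge c(1\wedge\beta/n)$. Since $g=1$ wherever $\phi_1(w_1)\ne0$,
\[
\int g\,\dd\pi_{\bar\bz}=\frac{1/2-\delta}{1-\delta}\le\frac12-\frac\delta2 .
\]
For any coupling $(X,X')$ of $\pi_\bz$ and $\pi_{\bar\bz}$, apply Lemma~\ref{lm:barrier} to $Y=|g(X)-g(X')|\le\|X-X'\|$. This gives
\[
\Delta_2(\pi)\ge\Phi_2\big(\delta/2,\,2e^{-\beta H_0}\big)\ge c\,\Phi_2\big(1\wedge\tfrac\beta n,\ 1\wedge\lambda_*\big),
\]
as claimed.

\subsection{Completing the proofs}\label{ssec:complete}

\paragraph{Theorem~\ref{thm:averaging}.} Part (ii) follows from \eqref{eq:averaging} and Lemma~\ref{lm:sgld}. For part (i), take $\beta=C_1d\log(e/\eps)/\eps$ with a large enough constant $C_1$, and $\theta=\eps/(2\rho R^2)$. By (F4), $\Err(\pi)\le\eps/2$, and averaging adds at most $\eps/4$. Since $\Hel^2\le2\wedge\chi^2$, Lemma~\ref{lm:chi} gives $\Hel(\pi_\bz,\pi_{\bar\bz})\le C\beta/n$ for all $n$. Now apply \eqref{eq:averaging}.

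\paragraph{Corollary~\ref{cor:rates}.} Put $\eps_0:=(d/n)^{1/(3-1/p)}\le1$ and $\tau_0:=d/(n\eps_0)=\eps_0^{2-1/p}\le\eps_0$. Then $\eps_0/2\le\Phi_p(\tau_0,\eps_0)\le\eps_0$. The first upper bound follows from Theorem~\ref{thm:main}(ii) with $\rho=2$ and $\eps=\eps_0$. For the first lower bound, take the loss \eqref{eq:loss} with $\rho=1$. Either $\Err(\cA)>2^{-17}\eps_0$, or Theorem~\ref{thm:main}(i) and the monotonicity of $\Phi_p$ give $\Delta_p(\cA)\ge c\,\Phi_p(\tau_0,\eps_0)$.

For the Gibbs algorithm, put $\beta_0:=d^{2/3}n^{1/3}\ge d$. The upper bound follows from (F4) and Theorem~\ref{thm:gibbs} with $\beta=4\beta_0$. For the lower bound, take the loss \eqref{eq:gibbsloss}. If $\beta\le\beta_0$, the Gaussian coordinates give $\Err(\pi)\ge(d-1)/(2\beta)\ge\frac14(d/n)^{1/3}$. If $\beta>\beta_0$, then $1\wedge\beta/n\ge(d/n)^{2/3}$ and $\lambda_*\le14e^{-H_0n^{1/3}}\le C(d/n)^{2/3}$. Theorem~\ref{thm:gibbs} then gives $\Delta_2(\pi)\ge c(d/n)^{1/3}$.

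\section{Discussion and directions for future research}\label{sec:discussion}

\paragraph{The price of non-convexity.} If $\eps\ge\rho R^2$, the function $F_\bz+\eps\|\cdot\|^2/R^2$ is $\eps/R^2$-strongly convex. Its minimizer over $\Ball$ has error at most $\eps$, and $\Delta_\infty\le2LR^2/(n\eps)$ by the argument of \citet{BE}. By Theorem~\ref{thm:main}, once $\eps$ falls below a small constant multiple of $\rho$, the best coefficient of $1/n$ is larger by a factor of order $d(\rho/\eps)^{1-1/p}$. The full factor $d$ thus appears within a bounded range of $\eps/\rho$. We do not know whether it appears at a sharp threshold.

\paragraph{Stability requires occasional failure.} By Proposition~\ref{prop:lower}, a bound $\Delta_2\le K/n$ for large $n$ is possible on the loss \eqref{eq:loss} only if, on some dataset, the algorithm returns a hypothesis that is suboptimal by $\rho/1024$ with probability at least $c(d/(K\eps))^2$. An exponential constant is therefore unavoidable for every algorithm that fails with exponentially small probability. An accurate deterministic algorithm has $\alpha=0$, and hence $\Delta_p\ge c\tau^{1/p}$ by this argument.

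\paragraph{Stability at the usual statistical accuracy.} The algorithm of Section~\ref{ssec:tree} takes values in $\Ball$, so its expected generalization error is at most $L\Delta_1\le Cd/(n\eps)$. It follows that Theorem~\ref{thm:average} is sharp for $\eps\ge C\sqrt{d/n}$. At $\eps\asymp\sqrt{d/n}$, the optimal stability is of order $(d/n)^{1/(2p)}$. In particular, a learner with this worst-case excess risk cannot have root-mean-square model stability of smaller order than $(d/n)^{1/4}$.

\paragraph{The number of runs.} List the weights of $\cT_\theta$ in the stick-breaking order of (F1). The weight remaining after $N$ terms has expectation $\prod_{i\le N}\frac{i\theta}{1-\theta+i\theta}$. This is at most $1/(N+1)$ if $\theta\le1/2$, and at most $2^{-N}$ if $\theta\le1/(N+1)$. Keeping $N=n^2$ terms in the first case, or $N=\lceil2\log_2n\rceil$ terms in the second, changes the output by at most $R/n$ in $L^2$. The guarantees of Theorem~\ref{thm:averaging} change by at most $C/n$. Thus part (ii) describes a procedure of polynomial cost, which needs no mixing assumption. The algorithms that guarantee global accuracy are not efficient in general. It would be interesting to know whether a single SGLD trajectory, suitably post-processed, can achieve the guarantee of part (ii).

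\begin{thebibliography}{99}\small

\bibitem[Ahn et~al.(2022)]{Ahn} K.~Ahn, P.~Jain, Z.~Ji, S.~Kale, P.~Netrapalli, and G.~I. Shamir. Reproducibility in optimization: Theoretical framework and limits. In \emph{NeurIPS}, 2022.

\bibitem[Bakry et~al.(2014)]{BGL} D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem[Bobkov(1999)]{Bobkov} S.~G. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. \emph{Ann. Probab.}, 27, 1999.

\bibitem[Bolley and Villani(2005)]{BV} F.~Bolley and C.~Villani. Weighted Csisz\'ar--Kullback--Pinsker inequalities and applications to transportation inequalities. \emph{Ann. Fac. Sci. Toulouse Math.}, 14, 2005.

\bibitem[Bousquet and Elisseeff(2002)]{BE} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{J. Mach. Learn. Res.}, 2, 2002.

\bibitem[Cesa-Bianchi et~al.(2017)]{CGGG} N.~Cesa-Bianchi, P.~Gaillard, C.~Gentile, and S.~Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. In \emph{COLT}, 2017.

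\bibitem[Chakraborty et~al.(2026)]{CLB} A.~Chakraborty, Y.~Luo, and R.~F. Barber. Stability and accuracy trade-offs in statistical estimation. arXiv:2601.11701, 2026.

\bibitem[Charles and Papailiopoulos(2018)]{CP} Z.~Charles and D.~Papailiopoulos. Stability and generalization of learning algorithms that converge to global optima. In \emph{ICML}, 2018.

\bibitem[Chen et~al.(2018)]{CJY} Y.~Chen, C.~Jin, and B.~Yu. Stability and convergence trade-off of iterative optimization algorithms. arXiv:1804.01619, 2018.

\bibitem[Dwork et~al.(2015)]{DSSUV} C.~Dwork, A.~Smith, T.~Steinke, J.~Ullman, and S.~Vadhan. Robust traceability from trace amounts. In \emph{FOCS}, 2015.

\bibitem[Epasto et~al.(2020)]{EMMZ} A.~Epasto, M.~Mahdian, V.~Mirrokni, and M.~Zampetakis. Optimal approximation--smoothness tradeoffs for soft-max functions. In \emph{NeurIPS}, 2020. arXiv:2010.11450.

\bibitem[Farghly and Rebeschini(2021)]{FR} T.~Farghly and P.~Rebeschini. Time-independent generalization bounds for SGLD in non-convex settings. In \emph{NeurIPS}, 2021.

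\bibitem[Feldman(2016)]{Feldman} V.~Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. In \emph{NIPS}, 2016.

\bibitem[Hardt et~al.(2016)]{HRS} M.~Hardt, B.~Recht, and Y.~Singer. Train faster, generalize better: Stability of stochastic gradient descent. In \emph{ICML}, 2016.

\bibitem[Harel et~al.(2025)]{Harel} I.~Harel, Y.~Wolanowsky, G.~Vardi, N.~Srebro, and D.~Soudry. Temperature is all you need for generalization in Langevin dynamics and other Markov processes. In \emph{NeurIPS}, 2025.

\bibitem[Jang et~al.(2017)]{JGP} E.~Jang, S.~Gu, and B.~Poole. Categorical reparameterization with Gumbel-softmax. In \emph{ICLR}, 2017.

\bibitem[Kumabe and Yoshida(2023)]{KY} S.~Kumabe and Y.~Yoshida. Lipschitz continuous algorithms for graph problems. In \emph{FOCS}, 2023.

\bibitem[Lei and Ying(2020)]{LY} Y.~Lei and Y.~Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. In \emph{ICML}, 2020.

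\bibitem[Liu et~al.(2017)]{LLNT} T.~Liu, G.~Lugosi, G.~Neu, and D.~Tao. Algorithmic stability and hypothesis complexity. In \emph{ICML}, 2017.

\bibitem[Liu(2020)]{Liu} Y.~Liu. The Poincar\'e inequality and quadratic transportation-variance inequalities. \emph{Electron. J. Probab.}, 25, 2020. arXiv:1902.04196.

\bibitem[Maddison et~al.(2017)]{MMT} C.~J. Maddison, A.~Mnih, and Y.~W. Teh. The concrete distribution: A continuous relaxation of discrete random variables. In \emph{ICLR}, 2017.

\bibitem[Mou et~al.(2018)]{MWZZ} W.~Mou, L.~Wang, X.~Zhai, and K.~Zheng. Generalization bounds of SGLD for non-convex learning: Two theoretical viewpoints. In \emph{COLT}, 2018.

\bibitem[Pitman and Yor(1997)]{PY} J.~Pitman and M.~Yor. The two-parameter Poisson--Dirichlet distribution derived from a stable subordinator. \emph{Ann. Probab.}, 25, 1997.

\bibitem[Raginsky et~al.(2017)]{RRT} M.~Raginsky, A.~Rakhlin, and M.~Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: A nonasymptotic analysis. In \emph{COLT}, 2017. arXiv:1702.03849.

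\bibitem[Ruelle(1987)]{Ruelle} D.~Ruelle. A mathematical reformulation of Derrida's REM and GREM. \emph{Comm. Math. Phys.}, 108, 1987.

\bibitem[Villani(2003)]{Villani} C.~Villani. \emph{Topics in Optimal Transportation}. AMS, 2003.

\bibitem[Xu and Raginsky(2017)]{XR} A.~Xu and M.~Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. In \emph{NIPS}, 2017.

\bibitem[Zhu et~al.(2023)]{ZGRS} L.~Zhu, M.~G\"urb\"uzbalaban, A.~Raj, and U.~\c{S}im\c{s}ekli. Uniform-in-time Wasserstein stability bounds for (noisy) stochastic gradient descent. In \emph{NeurIPS}, 2023.

\end{thebibliography}

\appendix

\section{Background on stable weights and functional inequalities}\label{app:background}

We use the following known facts.
\begin{enumerate}[label={(F\arabic*)},leftmargin=3em]
\item The Poisson--Dirichlet weights with parameters $(\theta,0)$ are the jumps on $[0,1]$ of the subordinator with Laplace exponent $t^\theta$, divided by their sum. In size-biased order, they have the form $V_i\prod_{j<i}(1-V_j)$, with independent $V_i\sim\mathrm{Beta}(1-\theta,i\theta)$ \citep{PY}.

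Give the jumps independent labels with law $(q_1,\dots,q_N)$. By the marking theorem for Poisson processes, the totals of the $N$ classes are independent, with Laplace transforms $e^{-q_it^\theta}$. The normalized totals therefore have the law of $\omega(q)$ in Lemma~\ref{lm:weights}.

\item For probability measures on $\Reals^d$, $\Wass_2^2(\mu,\nu)\le2\int\|w\|^2\,\dd|\mu-\nu|$ \citep[Prop.~7.10]{Villani}. If $\mu=e^{-V}\dd w$ with $V\in C^1$ has spectral gap $\lambda>0$, then $\Wass_2^2(\mu,\nu)\le2\chi^2(\nu\|\mu)/\lambda$, where $\chi^2(\nu\|\mu):=\mathrm{Var}_\mu(\dd\nu/\dd\mu)$ \citep[Thm.~1.1]{Liu}.

\item A log-concave law on $\Reals$ with variance $s^2$ has spectral gap at least $1/(12s^2)$ \citep{Bobkov}. Adding a function of oscillation $a$ to the potential reduces the gap by at most a factor $e^{2a}$, and in fact by at most $e^a$, as one sees from $\mathrm{Var}(g)=\min_t\E(g-t)^2$. The gap of a product measure is the least gap of its factors \citep[Ch.~4]{BGL}.

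\item Under {\bf (A.1)}--{\bf (A.3)},
\[
\tfrac m3\|w\|^2-\tfrac b2\log3\le f(w,z)\le\tfrac M2\|w\|^2+B\|w\|+A,
\]
and $\Err(\pi)\le\frac d{2\beta}\log\big(\frac{eM}m(\frac{b\beta}d+1)\big)$ for $\beta\ge2/m$ \citep[Lemma~3.1 and Prop.~3.4]{RRT}.
\end{enumerate}

\section{Proofs for Section~\ref{ssec:lemmas}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lm:barrier}]
We have $\Pr(Y>0)\le\alpha+\Pr(Y=1)\le\alpha+\E Y$. By H\"older's inequality, $\E Y\le\|Y\|_{L^p}(\alpha+\E Y)^{1-1/p}$. Thus $\|Y\|_{L^p}\ge\Phi_p(\E Y,\alpha)\ge\Phi_p(\gamma,\alpha)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:weights}]
Put $Y_i:=q_i^{1/\theta}S_i$ and $T:=\sum_iY_i$. Then $\E e^{-tY_i}=e^{-q_it^\theta}$ and $\E Y_ie^{-tY_i}=\theta q_it^{\theta-1}e^{-q_it^\theta}$ for $t>0$. Write $T^{-1}=\int_0^\infty e^{-tT}\dd t$ and $T^{-2}=\int_0^\infty te^{-tT}\dd t$. By independence,
\[
\E\omega_i=\int_0^\infty\theta q_it^{\theta-1}e^{-t^\theta}\dd t=q_i,\qquad
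\E\,\omega_i\omega_j=\int_0^\infty\theta^2q_iq_jt^{2\theta-1}e^{-t^\theta}\dd t=\theta q_iq_j .
\]
Since $\omega_i\propto S_ie^{a_i/\theta}$, we have $\dot\omega_i=\theta^{-1}\sum_j\omega_i\omega_j(\dot a_i-\dot a_j)$. Multiplying by $x_i$, summing, and exchanging $i$ and $j$ gives both forms of \eqref{eq:derivative}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:ball}]
By {\bf (A.3)}, the radial derivative of $f(\cdot,z)$ is nonnegative outside $\Ball$. By {\bf (A.1)} and {\bf (A.2)}, $\|\nabla f(w,z)\|\le M\|w\|+B$. Inequality \eqref{eq:jensen} is Jensen's inequality for $f(\cdot,z)+\frac\rho2\|\cdot\|^2$, combined with
\[
\sum_i\omega_i\|x_i\|^2-\Big\|\sum_i\omega_ix_i\Big\|^2=\frac12\sum_{i\ne j}\omega_i\omega_j\|x_i-x_j\|^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:chi}]
Let $W\sim\pi_\bz$ and $0\le a\le\beta m/4$. By (F4), the vector field $w\,e^{a\|w\|^2-\beta F_\bz(w)}$ has Gaussian decay, so its divergence integrates to zero. With {\bf (A.3)}, this gives
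\[
(\beta m-2a)\,\E\|W\|^2e^{a\|W\|^2}\le(d+\beta b)\,\E e^{a\|W\|^2}.
\]
Hence $\frac{\dd}{\dd a}\log\E e^{a\|W\|^2}\le2(1+b)/m$. Integrating up to $a=m/4$ proves the moment bound.

Put $s:=\beta/n$ and $h:=n(F_{\bar\bz}-F_\bz)$. By (F4), $|h(w)|\le C(1+\|w\|^2)$. We have $\dd\pi_{\bar\bz}/\dd\pi_\bz=e^{-sh}/\E e^{-sh(W)}$. By Jensen's inequality and $|e^x-1|\le|x|e^{|x|}$,
\[
\chi^2(\pi_{\bar\bz}\|\pi_\bz)\le\frac{\E(e^{-sh(W)}-1)^2}{(\E e^{-sh(W)})^2}\le s^2\,e^{2s\E|h(W)|}\,\E\big[h(W)^2e^{2s|h(W)|}\big].
\]
If $s\le c$, then $h(w)^2e^{2s|h(w)|}\le Ce^{m\|w\|^2/4}$, and the right-hand side is at most $Cs^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:sgld}]
Suppose that $\bz$ and $\bar\bz$ differ in coordinate $i$. For $t\in[0,1]$, run SGLD with minibatches drawn i.i.d.\ from $P_t:=\frac1n\sum_j\delta_{z_j}+\frac tn(\delta_{\bar z_i}-\delta_{z_i})$. Since $\beta\ge1$ and $\eta\beta\le c$, we may assume that $\eta\le1\wedge m/(2M^2)$ and $\eta m\le1/2$.

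We first bound an exponential moment. Every minibatch gradient $g$ at $w$ satisfies $\ave{w,g}\ge m\|w\|^2-b$ and $\|g\|\le M\|w\|+B$. Hence
\[
\|w-\eta g\|^2\le(1-\eta m)\|w\|^2+C\eta .
\]
Put $a:=1\wedge m/8$ and $y:=4a\eta/\beta\le\eta m/2$. For a standard Gaussian vector $\xi$,
\[
\E e^{a\|x+\sqrt{2\eta/\beta}\,\xi\|^2}=(1-y)^{-d/2}e^{a\|x\|^2/(1-y)} .
\]
Here $(1-y)^{-d/2}\le e^{4\eta}$ because $\beta\ge d$, and $(1-\eta m)/(1-y)\le1-\eta m/2$. By Jensen's inequality,
\[
\log\E e^{a\|W_{j+1}\|^2}\le(1-\eta m/2)\log\E e^{a\|W_j\|^2}+C\eta .
\]
Thus $\E e^{a\|W_j\|^2}\le C$, uniformly in $j$ and $t$.

Next we bound the Fisher information $\mathcal I_t(w)$, with respect to $t$, of one transition from $w$. Let $\phi_{U,z}$ be the Gaussian transition density when the minibatch consists of an $(\ell-1)$-tuple $U$ and one more example $z$. The transition density is $\E\phi_{U,Z}$, with $(U,Z)\sim P_t^{\otimes\ell}$. By symmetry, its derivative in $t$ is $\frac\ell n\E[\phi_{U,\bar z_i}-\phi_{U,z_i}]$.

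Changing $z$ shifts the mean of $\phi_{U,z}$ by at most $2\eta(M\|w\|+B)/\ell$. So $\chi^2(\phi_{U,z}\|\phi_{U,z'})\le e^{x/\ell^2}-1$ for all $z,z'$, where $x:=2\eta\beta(M\|w\|+B)^2$. By the Cauchy--Schwarz inequality,
\[
\mathcal I_t(w)\le\frac{\ell^2}{n^2}\,\E\int\frac{(\phi_{U,\bar z_i}-\phi_{U,z_i})^2}{\phi_{U,Z}}\le\frac{4\ell^2}{n^2}\big(e^{x/\ell^2}-1\big)\le\frac{4xe^x}{n^2}\le\frac{C\eta\beta}{n^2}\,e^{a\|w\|^2},
\]
where the last step uses $\eta\beta\le c$.

The scores of successive transitions are martingale differences. The Fisher information of the trajectory $(W_0,\dots,W_k)$ is therefore $\mathcal I_t=\sum_{j<k}\E\,\mathcal I_t(W_j)\le C\beta k\eta/n^2$. The square root of the trajectory density moves in $L^2$ at speed $\frac12\sqrt{\mathcal I_t}$. Passing to the last iterate does not increase the Hellinger distance, so
\[
\Hel(\mu_{\bz,k},\mu_{\bar\bz,k})\le\frac12\int_0^1\sqrt{\mathcal I_t}\,\dd t\le\frac{C\sqrt{\beta k\eta}}n .\qedhere
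\]
\end{proof}

\end{document}
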